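# Momentum under the Polyak–Łojasiewicz Condition: Rate Trade-offs for Horizon-Free Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) with step sizes of order $k^{-1/2}$ has a nearly optimal rate on smooth convex problems, but its last iterate is no faster when the Polyak–Łojasiewicz (PL) condition holds. We ask whether momentum can remove this conflict. We consider linear methods with deterministic coefficients that depend on neither the horizon nor the PL constant. We measure the worst-case expected error at the current query point, uniformly in the dimension, under bounded variance.

One schedule for the generalized momentum method of Wang and Yurtsever attains $O(t^{-1/2}\log^2 t)$ on convex problems and $O(t^{-2/3})$ on convex PL problems. No linear method with convex exponent $1/2$ improves the exponent $2/3$, whatever its memory. Polyak's and Nesterov's methods cannot exceed $1/2$, for any nonnegative step sizes and any momentum factors in $[0,1]$. On nonconvex PL problems the gain disappears: the best exponent is $1/2$ among regular methods, a class that includes generalized momentum with nonnegative power-law parameters. In each of these three cases we determine the whole trade-off between the exponents.

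## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is smooth and is accessed through unbiased gradient estimates $g_k$ of bounded variance. The parameters of a stochastic method are often scheduled in advance, when neither the stopping time nor the geometry of $f$ is known. One schedule must then serve several classes of objectives.

For SGD this forces a compromise. Step sizes of order $k^{-b}$, with $b\in[1/2,1)$, give a last-iterate error of order $t^{-b}$ under strong convexity or the PL condition. Under convexity alone they give $t^{-(1-b)}$, up to logarithms (Bach and Moulines, 2011; Karimi et al., 2016; Liu and Zhou, 2024). The convex exponent $a$ and the PL exponent $b$ thus satisfy $a+b=1$. A known horizon permits better adaptation (Li et al., 2021), and not knowing it has a provable cost for SGD (Ge et al., 2019; Kornowski and Shamir, 2026).

Momentum is a natural candidate for improving this trade-off. Wang and Yurtsever (2026) unified many momentum schemes in the recursion
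$$m_k=\beta_km_{k-1}+(1-\beta_k)g_k,\qquad x_{k+1}=x_k-\gamma_kg_k-\eta_km_k,\qquad m_0=0. \tag{G-SGDM}$$
They analyzed it on convex, nonconvex and PL problems, with separate parameter choices for each class. Their experiments suggest that choosing $\gamma_k$ and $\eta_k$ independently can outperform the classical schemes. However, as in Lan (2012), Ghadimi and Lan (2016) and Liu et al. (2020), the noise terms in their bounds decay no faster than those of SGD.

Sharper comparisons are available for quadratic objectives (Kidambi et al., 2018; Mohammadi et al., 2022; Ferbach et al., 2025; Wang et al., 2026). With exact gradients, the dependence of gradient descent on the PL condition number cannot be improved (Yue et al., 2023). These results do not say whether a momentum schedule can improve the exponent of $t$ on noisy PL problems while remaining optimal on convex ones. We address this question as follows.

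1). We give schedules for (G-SGDM) with convex exponent $a\le1/2$ and exponent $b=1-2a/3$ on convex PL problems (Theorem 1). For $a=1/2$, the buffer $m_k$ is the plain average of all past gradients, $\gamma_k\asymp k^{-2/3}$ and $\eta_k\asymp k^{-1/2}$.

2). We prove that every linear method with deterministic, horizon-free coefficients satisfies $2a+3b\le3$ (Theorem 2). One momentum buffer is therefore as good as unlimited memory.

3). We prove that Polyak's and Nesterov's methods satisfy $a+b\le1$, for arbitrary nonnegative step sizes and momentum factors in $[0,1]$ (Theorem 3). The extra freedom in (G-SGDM) is thus worth a polynomial factor.

4). We prove that $a+b\le1$ for all regular methods (Definition 1) once the PL objective may be nonconvex (Theorem 4). An arbitrarily small fixed amount of negative curvature suffices. This construction uses noise that depends on the iteration and on the current point.

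The best PL exponents compatible with the optimal convex exponent $1/2$ are as follows.

| Methods | Convex PL objectives | All PL objectives |
|---|---|---|
| SGD, Polyak, Nesterov | $1/2$ | $1/2$ |
| Regular linear methods | $2/3$ | $1/2$ |
| All linear methods | $2/3$ | in $[1/2,2/3]$, not determined here |

The lower bounds concern the query points, and the hard instance may depend on $t$. They do not cover adaptive or randomized coefficients, or an output maintained separately from the query points.

Section 2 fixes the setting, and Section 3 introduces the classes of methods. Sections 4 and 5 treat convex and nonconvex objectives, and Section 6 concludes.

## 2 Preliminary

We normalize the smoothness constant to one. For an $L$-smooth objective, all step sizes should be divided by $L$. We write $\mathbb E_k$ for the expectation given everything observed before $g_k$.

**Assumption 1.** The gradient of $f$ is $1$-Lipschitz, $f^*:=\inf f>-\infty$, and
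$$\mathbb E_k[g_k]=\nabla f(x_k),\qquad \mathbb E_k\|g_k-\nabla f(x_k)\|^2\le\sigma^2,\qquad k\ge1.$$

We abbreviate $\nabla_k=\nabla f(x_k)$ and $\Delta_k=f(x_k)-f^*$. For $\mu\in(0,1]$, the function $f$ is *$\mu$-PL* if $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$. Its minimizer need not be unique.

For a given method, we take suprema over all dimensions and all instances of Assumption 1 with $\sigma=1$.

- $e_{\rm cvx}(t)$, $e^\mu_{\rm cpl}(t)$ and $e^\mu_{\rm pl}(t)$ are the suprema of $\mathbb E\Delta_t$ over objectives that are, respectively, convex, convex and $\mu$-PL, and $\mu$-PL. In each case a minimizer must lie within distance one of $x_1$.
- $e_{\rm nc}(t)$ is the supremum of $\frac1t\sum_{k\le t}\mathbb E\|\nabla_k\|^2$ over objectives with $\Delta_1\le1$.

An error *has exponent* $a$ if it is at most $t^{-a+o(1)}$. For the two PL classes we require this for every fixed $\mu$.

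The symbols $\lesssim$ and $\asymp$ hide absolute constants. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on the method and on the parameters of the problem class, but not on time or dimension.

## 3 Generalized SGDM and Linear Methods

**Definition 1.** A *linear method* is given by one deterministic infinite array of real numbers $(H_{jk})_{j>k\ge1}$, through
$$x_j=x_1-\sum_{k<j}H_{jk}g_k.$$
It is *monotone* if $0\le H_{jk}\le H_{j+1,k}$ for all $j>k$. It is *regular* if it is monotone and there is $C_0\ge1$ such that, for every $T\ge1$,
$$H_{k+i,k}\le C_0H_{k'+i,k'}\qquad\text{for }k,k'\in[T,3T],\ 1\le i\le2T.$$

Every deterministic schedule for (G-SGDM) defines a linear method, with
$$H_{jk}=\gamma_k+(1-\beta_k)\sum_{i=k}^{j-1}\eta_i\beta_{k+1}\cdots\beta_i .$$
Suppose that $\beta_k\in[0,1)$ and $\gamma_k,\eta_k\ge0$, and that each of $\gamma_k,\eta_k,1-\beta_k$ varies by a bounded factor on the intervals $[T,2T]$. In the range of Definition 1 we then have
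$$H_{k+i,k}=\Theta\big(\gamma_T+\eta_T\min\{1,i(1-\beta_T)\}\big),$$
so the method is regular. This covers constant and power-law parameters. Sums of regular arrays are regular, so several such buffers may be combined.

We call a method *classical* if $y_0=y_1=x_1$ and
$$x_k=y_k+\lambda_k\rho_k(y_k-y_{k-1}),\qquad y_{k+1}=y_k+\rho_k(y_k-y_{k-1})-h_kg_k, \tag{3.1}$$
for arbitrary deterministic sequences $h_k\ge0$ and $\rho_k,\lambda_k\in[0,1]$. The choices $\rho_k\equiv0$, $\lambda_k\equiv0$ and $\lambda_k\equiv1$ give SGD, Polyak's method and Nesterov's method, respectively.

For a linear method, regard $H$ as a strictly lower triangular matrix and define
$$D(k,j)=\sum_{i=k}^{j-1}|H_{ji}|,\qquad W=H(I+H)^{-1}.$$
Then $H=W+WH=W+HW$. The *test problem* is $f(x)=x^2/2$ on $\mathbb R$, with $x_1=0$ and $g_k=x_k+\xi_k$, where the $\xi_k$ are independent uniform signs. On this problem $x_j=-\sum_kW_{jk}\xi_k$, so
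$$\sum_kW_{jk}^2=\mathbb Ex_j^2\le2e^1_{\rm cpl}(j). \tag{3.2}$$

The first lemma shows that a method with little noise on the test problem must react slowly to new gradients.

**Lemma 1.** Consider a linear method and indices $k<j$.

(i) If $\sum_lW_{il}^2\le\epsilon$ for $k<i\le j$ and $(j-k)\epsilon\le1/81$, then $D(k,j)\le1/8$.

(ii) Let the method be monotone with $D(k+1,j)\le1/2$. Given $\nu_l\in[0,1]$, define $u_i=H_{ik}-\sum_{k<l<i}H_{il}\nu_lu_l$ for $i>k$. Then $H_{jk}/2\le u_j\le H_{jk}$. In particular, $W_{jk}\ge H_{jk}/2$.

*Proof.* (i) From $H=W+WH$ we get $D(k,i)\le\sum_{l=k}^{i-1}|W_{il}|(1+D(k,l))$. By Cauchy–Schwarz, $\sum_{l=k}^{i-1}|W_{il}|\le1/9$ for $i\le j$. Induction on $i$ gives $D(k,i)\le\frac19\cdot\frac98$.

(ii) Use induction on $i\le j$. If $0\le u_l\le H_{lk}\le H_{ik}$ for $k<l<i$, then the subtracted sum lies between $0$ and $H_{ik}D(k+1,i)\le H_{ik}/2$. The choice $\nu_l\equiv1$ gives $u_i=W_{ik}$. ∎

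The second lemma turns slow motion into a lower bound for convex problems. Part (ii) uses the standard smoothed maximum of affine functions (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015).

**Lemma 2.** Consider a linear method and $t\ge1$.

(i) If $D(1,j)\le\bar D$ for all $j\le t$, then $e_{\rm cvx}(t)\ge\dfrac1{8(1+\bar D)}$.

(ii) If $D(T,j)\le\bar D$ whenever $T\le t$ and $T\le j\le2T$, then $e_{\rm cvx}(t)\ge\dfrac1{16m^2(1+\bar D)}$, where $m=\lfloor\log_2t\rfloor+2$.

*Proof.* Both instances use exact gradients.

(i) Let $G=1/(2+2\bar D)$ and $x_1=1$. Let $f(x)=x^2/2$ for $|x|\le G$, and $f(x)=G|x|-G^2/2$ otherwise. For $j\le t$ we have $x_j\ge1-G\bar D\ge1/2\ge G$. Hence $f(x_t)\ge G/4$.

(ii) Put $s=1/(2m^{3/2})$, $G=s/(2+2\bar D)$ and $x_1=0\in\mathbb R^m$. With superscripts denoting coordinates, let
$$\psi(x)=\max\Big\{-2ms,\ \max_{i\le m}(x^i-is)\Big\},\qquad f(x)=\min_p\Big\{G\psi(p)+\tfrac12\|x-p\|^2\Big\}.$$
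Then $f$ is convex and $1$-smooth, and $f\ge G\psi-G^2/2$. Its minimum $-2Gms$ is attained at the unit vector $-2ms(1,\dots,1)$. Moreover, $\nabla f(x)\in G\,\partial\psi(x-\nabla f(x))$, so every coordinate of the gradient lies in $[0,G]$.

We claim that $g_j$ is supported on the first $i$ coordinates when $2^{i-1}\le j<2^i$ and $j\le t$. If this holds before time $j$, then $x_j^i\ge-G\bar D$ and $x_j^l=0$ for $l>i$. The point $p=x_j-g_j$ therefore satisfies
$$p^i-is\ge-G(\bar D+1)-is>-(i+1)s\ge p^l-ls\qquad(l>i).$$
No piece with index above $i$ is active at $p$, which proves the claim.

Since $t<2^{m-1}$, we have $x_t^m=0$. Thus $\Delta_t\ge Gms-G^2/2\ge Gms/2$, which is the stated bound. ∎

## 4 Convergence and Lower Bounds for Convex Problems

### 4.1 A Horizon-Free Schedule

Fix exponents with
$$0<a\le\tfrac12,\qquad 1-a\le b\le1-\tfrac{2a}3. \tag{4.1}$$
We run (G-SGDM) with
$$\beta_k=1-\frac1k,\quad \gamma_k=\frac{k^{-b}}8,\quad \eta_k=k(\tau_k-\tau_{k+1}),\qquad\text{where }\ \alpha_k=\frac{k^{a-1}}2,\quad\tau_k=\alpha_k-\gamma_k. \tag{4.2}$$
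Set $S_k=\sum_{j\le k}g_j$, $h_k=\tau_k-\tau_{k+1}$ and $r_k=\alpha_k-\alpha_{k+1}$. The update becomes
$$x_{k+1}=x_k-\gamma_kg_k-h_kS_k .$$
The function $s\mapsto s^{a-1}/2-s^{-b}/8$ is convex on $[1,\infty)$, and its derivative lies between $-s^{a-2}/2$ and $-s^{a-2}/8$. Hence $h_k$ is positive and nonincreasing, $h_k\asymp r_k\asymp k^{a-2}$, and $\sum_kh_k=3/8$. In particular, the method is regular.

We begin with an estimate that does not need convexity.

**Lemma 3.** Under Assumption 1, the schedule (4.2) satisfies
$$\mathbb E\Delta_{t+1}+\sum_{k\le t}\gamma_k\mathbb E\|\nabla_k\|^2\lesssim\Delta_1+\sigma^2\sum_{k\le t}k^{-2b}.$$
Consequently, $e_{\rm nc}$ has exponent $1-b$.

*Proof.* Smoothness and unbiasedness give
$$\mathbb E_k\Delta_{k+1}\le\Delta_k-(\gamma_k+h_k)\|\nabla_k\|^2-h_k\langle\nabla_k,S_{k-1}\rangle+\gamma_k^2\mathbb E_k\|g_k\|^2+h_k^2\mathbb E_k\|S_k\|^2,$$
$$\mathbb E_k\|S_k\|^2=\|S_{k-1}\|^2+2\langle\nabla_k,S_{k-1}\rangle+\mathbb E_k\|g_k\|^2. \tag{4.3}$$
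Let $E_k=\Delta_k+\frac{h_k}2\|S_{k-1}\|^2$. Adding $h_k/2$ times (4.3) to the first inequality, and using $h_{k+1}\le h_k$, yields
$$(1-2h_k)\mathbb EE_{k+1}\le\mathbb EE_k-\tfrac{\gamma_k}2\mathbb E\|\nabla_k\|^2+\big(\gamma_k^2+\tfrac{h_k}2\big)\sigma^2.$$
Multiply by $\prod_{i<k}(1-2h_i)\in[1/4,1]$ and sum. The last assertion follows from $\gamma_k\ge\gamma_t$ and $b\ge1/2$. ∎

This estimate charges $\gamma_k^2\sigma^2$ per step to the buffer, which is too much for our purpose. Convexity removes this charge. Define
$$v_k=x_k-\tau_kS_{k-1},\qquad z_k=x_k+\gamma_kS_{k-1}.$$
Substitution gives $v_{k+1}=v_k-\alpha_kg_k$ and $z_{k+1}=z_k-r_kS_k$. This is the three-sequence form of schedule-free SGD (Defazio et al., 2024), and Step 1 below adapts their averaging argument. For $k\ge2$,
$$z_k=(1-\kappa_k)z_{k-1}+\kappa_kx_k,\qquad\kappa_k:=\frac{r_{k-1}}{r_{k-1}+\gamma_k}\asymp k^{a+b-2}.$$
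Put $\kappa_1=1$, $F_1=\Delta_1$ and $F_k=(1-\kappa_k)F_{k-1}+\kappa_k\Delta_k$.

If $f$ is convex, then $f(z_k)-f^*\le F_k$, and so $\langle\nabla_k,x_k-z_{k-1}\rangle\ge\Delta_k-F_{k-1}$. Since $x_k-z_{k-1}=-(r_{k-1}+\gamma_k)S_{k-1}$, multiplication by $\kappa_k$ gives
$$r_{k-1}\langle\nabla_k,S_{k-1}\rangle\le F_{k-1}-F_k,\qquad k\ge2. \tag{4.4}$$

**Theorem 1.** Let Assumption 1 hold, and let $f$ be convex with a minimizer $x^*$ satisfying $\|x_1-x^*\|\le R$. Run (G-SGDM) with (4.1)–(4.2).

(i) For all $t\ge1$,
$$\mathbb E\Delta_t\lesssim\frac{Q_t\log(2t)}{t^a},\qquad Q_t:=R^2+\sigma^2\sum_{k\le t}k^{2a-2}.$$

(ii) If $f$ is also $\mu$-PL, then $\mathbb E\Delta_t\le Ct^{-b}$ for all $t\ge1$, where $C$ depends only on $a,b,\mu,\sigma,R$.

In particular, $(a,b)=(1/2,2/3)$ gives the rates $O(t^{-1/2}\log^2t)$ and $O(t^{-2/3})$.

*Proof.* Write $p=1-a\in[1/2,1)$.

*Step 1: the averaged gap.* Smooth convexity gives $\langle\nabla_k,x_k-x^*\rangle\ge\Delta_k+\frac12\|\nabla_k\|^2$. Since $\alpha_k\le1$,
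$$\tfrac12\mathbb E_k\|v_{k+1}-x^*\|^2\le\tfrac12\|v_k-x^*\|^2-\alpha_k\Delta_k+\alpha_k\tau_k\langle\nabla_k,S_{k-1}\rangle+\tfrac12\alpha_k^2\sigma^2.$$
Let $A_1=\alpha_1$, $F_0=0$, and $A_k=\alpha_k\alpha_{k-1}/r_{k-1}$ for $k\ge2$. We use (4.4), the relation $\Delta_k=F_{k-1}+(F_k-F_{k-1})/\kappa_k$, and the identity $r_{k-1}+\gamma_k+\tau_k=\alpha_{k-1}$. They give
$$A_kF_k+\tfrac12\mathbb E_k\|v_{k+1}-x^*\|^2\le(A_k-\alpha_k)F_{k-1}+\tfrac12\|v_k-x^*\|^2+\tfrac12\alpha_k^2\sigma^2.$$

Since $r_k=\frac p2\int_k^{k+1}s^{-p-1}ds$, we have $r_{k-1}/r_k\le(k/(k-1))^{p+1}$. For $k\ge2$ it follows that
$$\frac{A_{k+1}-\alpha_{k+1}}{A_k}=\frac{\alpha_{k+1}^2r_{k-1}}{\alpha_k\alpha_{k-1}r_k}\le\Big(\frac k{k+1}\Big)^{2p}\frac k{k-1}\le\frac{k^2}{k^2-1}.$$
The product of these bounds over $k\ge2$ is $2$. For $k=1$ the ratio is $4^{-p}/(1-2^{-p})<2$. As $A_k\asymp k^a$, iteration gives $\mathbb EF_t\lesssim Q_tt^{-a}$ and $\mathbb E\|v_{t+1}-x^*\|^2\lesssim Q_t$.

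The point $z_k$ lies between $z_{k-1}$ and $v_k$, so it is a deterministic convex combination of $v_1,\dots,v_k$. Since $\alpha_{t+1}S_t=z_{t+1}-v_{t+1}$, we conclude that
$$\mathbb EF_t\lesssim Q_tt^{-a},\qquad\mathbb E\|S_t\|^2\lesssim Q_tt^{2-2a}. \tag{4.5}$$

*Step 2: the last iterate.* We use the suffix averages of Shamir and Zhang (2013). Let $N=\lceil t^{2-a-b}/2\rceil$ and $J=\{t-N+1,\dots,t\}\subset[t/2,t]$. For $k\le j$ in $J$, Young's inequality and convexity give
$$\frac{\mathbb E\|x_{j+1}-x_k\|^2}{1+1/N}\le\mathbb E\|x_j-x_k\|^2-2\gamma_j\mathbb E[\Delta_j-\Delta_k]+\gamma_j\Gamma,$$
where
$$\Gamma:=\max_{j\in J}\Big\{\gamma_j\mathbb E\|g_j\|^2+\frac{Nh_j^2}{\gamma_j}\mathbb E\|S_j\|^2\Big\}.$$
Lemma 3 gives $\mathbb E\|g_j\|^2\le2\mathbb E\Delta_j+\sigma^2\lesssim Q_t$. Together with (4.5) and $b\ge a$, this shows $\Gamma\lesssim Q_tt^{-a}$.

Let $q_j=(1+1/N)^{t-j}\gamma_j$, and let $M_k$ be the average of $\mathbb E\Delta_k,\dots,\mathbb E\Delta_t$ with weights $q_j$. Telescoping gives $M_k\le\mathbb E\Delta_k+\Gamma$. The weights are comparable on $J$, so for $k<t$,
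$$M_{k+1}-M_k=\frac{q_k(M_k-\mathbb E\Delta_k)}{\sum_{j=k+1}^tq_j}\lesssim\frac{\Gamma}{t-k}.$$

For $j\in J$, the weight of $\Delta_j$ in $F_t$ is $\kappa_j\prod_{i=j+1}^t(1+r_{i-1}/\gamma_i)^{-1}\asymp1/N$. Hence $M_{t-N+1}\lesssim\mathbb EF_t$. Therefore $\mathbb E\Delta_t=M_t\lesssim\mathbb EF_t+\Gamma\log(2t)$, which proves (i).

*Step 3: the PL condition.* Write $x_{k+1}=x_k-\gamma'(g_k+u)$, where $\gamma'=\gamma_k+h_k\le1$ and $u=h_kS_{k-1}/\gamma'$. Smoothness gives
$$\mathbb E_k\Delta_{k+1}\le\Delta_k-\tfrac{\gamma'}2\|\nabla_k\|^2+\tfrac{\gamma'}2\|u\|^2+\tfrac{\gamma'^2}2\sigma^2.$$
Since $\gamma_k\le\gamma'\le5\gamma_k$, the PL condition implies
$$\mathbb E\Delta_{k+1}\le(1-\mu\gamma_k)\mathbb E\Delta_k+\frac{h_k^2}{2\gamma_k}\mathbb E\|S_{k-1}\|^2+13\gamma_k^2\sigma^2. \tag{4.6}$$

Suppose that $\mathbb E\|S_k\|^2=O(k^{1+\nu})$ for some $\nu\ge0$. By (4.5), this holds with $\nu=1$. Put $q=\max\{-b,\ \nu+2a+2b-3\}$. The last two terms in (4.6) are $O(\gamma_kk^q)$, and $|(k+1)^q-k^q|=o(\gamma_kk^q)$ because $b<1$. Induction, as in Chung (1954), gives
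$$\mathbb E\Delta_k=O\big(k^{-b}+k^{\nu+2a+2b-3}\big). \tag{4.7}$$

By (4.1), $b\ge p$ and $2-a-2b\ge a/3$. Thus $\mathbb E\Delta_k=O(\tau_kk^{\nu'})$ with $\nu'=\max\{0,\nu-a/3\}$. The identity $(1-\kappa_k)\alpha_{k-1}+\kappa_k\tau_k=\alpha_k$ then shows, by induction, that $\mathbb EF_k=O(\alpha_kk^{\nu'})$.

Insert (4.4) into (4.3) and sum by parts:
$$\mathbb E\|S_t\|^2\le\sum_{k\le t}(2\mathbb E\Delta_k+\sigma^2)+\frac{2F_1}{r_1}+2\sum_{k=2}^{t-1}\Big(\frac1{r_k}-\frac1{r_{k-1}}\Big)\mathbb EF_k.$$
Since $0\le1/r_k-1/r_{k-1}\lesssim k^p$, the right side is $O(t^{1+\nu'})$. We may therefore replace $\nu$ by $\nu'$. After $\lceil3/a\rceil$ repetitions we reach $\nu=0$. Now (4.7) and $2a+3b\le3$ prove (ii). ∎

**Remark 1.** Lemma 3 and Steps 1 and 2 also hold for SGD, that is, for $\gamma_k=\alpha_k$, $\tau_k=h_k=0$ and $b=1-a$. In that case (4.6) gives $\mathbb E\Delta_t=O(t^{-b})$ without convexity. This recovers the known exponents of SGD for $b\in[1/2,1)$: $1-b$ for $e_{\rm cvx}$ and $e_{\rm nc}$, and $b$ for $e_{\rm pl}$.

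### 4.2 A Lower Bound for All Linear Methods

Inside a set of minimizers, the method is driven by noise alone. If it reaches the boundary too quickly, it overshoots before it can react. Peng et al. (2026) also use overshoot to limit progress, for time-uniform guarantees under heavy-tailed noise. Here we combine it with Lemma 1 and take an $\ell_1$ ball as the set of minimizers.

**Theorem 2.** If a linear method satisfies $e^1_{\rm cpl}(t)=O(t^{-b})$ for some $b\in(0,1)$, then
$$e_{\rm cvx}(t)=\Omega\big(t^{-3(1-b)/2}\big).$$

*Proof.* Choose $C$ so that $2e^1_{\rm cpl}(k)\le\epsilon_k:=Ck^{-b}$. Define $k_1=1$ and $k_{i+1}=k_i+1+\lfloor1/(81\epsilon_{k_i})\rfloor$. Then $k_{i+1}-k_i=\Theta(k_i^b)$, so the number $N$ of indices with $k_i\le t$ is $O(t^{1-b})$. By (3.2) and Lemma 1(i),
$$D(k_i,j)\le\tfrac18\quad\text{and}\quad D(k_i+1,j+1)\le\tfrac18\qquad(k_i\le j<k_{i+1}). \tag{4.8}$$

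Let $\bar D_k=\max_{j\le k}D(1,j)$. Fix $k=k_i$ and $k<j\le k_{i+1}$. In dimension $d=j^2$, let $\mathcal B$ be the $\ell_1$ ball of radius $\bar D_k$, and set
$$f(x)=\tfrac12\operatorname{dist}(x,\mathcal B)^2,\qquad x_1=0.$$
This function is convex, $1$-smooth and $1$-PL, with $\|\nabla f(x)\|=\operatorname{dist}(x,\mathcal B)$. Let $g_l=\nabla_l+\xi_l$, where the $\xi_l$ are independent and uniform on the $2d$ signed coordinate vectors.

Put $x_l^0=-\sum_{s<l}H_{ls}\xi_s$. For $l\le k$ we have $\|x_l^0\|_1\le\bar D_k$, so by induction $x_l=x_l^0$ and $\nabla_l=0$. For $l>k$, the hypothesis gives $\mathbb E\operatorname{dist}(x_l,\mathcal B)\le\sqrt{\epsilon_k}$. Since $x_j^0=x_j+\sum_{k<l<j}H_{jl}\nabla_l$, (4.8) implies
$$\mathbb E\operatorname{dist}(x_j^0,\mathcal B)\le\tfrac98\sqrt{\epsilon_k}.$$

With probability at least $1/2$, the vectors $\xi_1,\dots,\xi_{j-1}$ use distinct coordinates. On this event $\|x_j^0\|_1=D(1,j)$. The sign vector of $x_j^0$ has Euclidean norm at most $\sqrt j$, and taking inner products with it gives
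$$\operatorname{dist}(x_j^0,\mathcal B)\ge\frac{D(1,j)-\bar D_k}{\sqrt j}.$$
Hence $D(1,j)\le\bar D_k+\frac94\sqrt{j\epsilon_k}$.

Each of the $N$ blocks therefore increases $\bar D$ by $O(t^{(1-b)/2})$. Thus $\bar D_t=O(t^{3(1-b)/2})$, and Lemma 2(i) applies. ∎

### 4.3 Polyak's and Nesterov's Methods

Classical methods obey a stronger restriction, which is already visible on the test problem. The next lemma shows that the speed of a heavy-ball method under a unit gradient is, on average and up to logarithms, at most its variance on that problem.

**Lemma 4.** Let $1/n\le\epsilon\le10^{-3}$. Consider (3.1) with $\lambda_k\equiv0$ on the test problem, and suppose that $X_j:=\mathbb Ey_j^2\le\epsilon$ for $j\le n+1$. Define $w_0=0$ and $w_j=\rho_jw_{j-1}+h_j$. Then, for an absolute constant $C$,
$$\max_{j\le n}w_j\le\tfrac18+C\epsilon\log^2n,\qquad\sum_{j\le n}w_j\le C\epsilon n\log^2n.$$

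*Proof.* Let $\pi(k,j)=\rho_{k+1}\cdots\rho_j$, with $\pi(k,k)=1$. Then
$$w_j=\sum_{k\le j}h_k\pi(k,j),\qquad H_{jk}=h_k\sum_{i=k}^{j-1}\pi(k,i).$$
The method is monotone, and $h_k^2\le X_{k+1}\le1$. Let $B=\lfloor1/(243\epsilon)\rfloor\asymp1/\epsilon$. By Lemma 1(i), $D(k,j)\le1/8$ when $j-k\le3B$.

Let $J$ be an interval of at most $2B$ indices, and let $\max J+B\le j\le n$. For $k\in J$ we have $H_{\max J+B,k}\ge Bh_k\pi(k,j)$. Hence
$$\sum_{k\in J}h_k\pi(k,j)\le\frac1{8B}. \tag{4.9}$$

*Step 1: intervals with little damping.* Suppose that $p\le q\le n$ and $\pi(p,q)\ge1/2$. With $I=[p,q-2B]$, we claim that
$$M:=\sum_{k\in I}h_k\lesssim\epsilon\log^2n. \tag{4.10}$$
By (4.9), $M^+:=\sum_{k=p}^{q-B}h_k\le M+1/(4B)$. For $k\in I$, let $\ell_k$ be the largest $\ell\in\{1,2,4,\dots\}$ such that
$$k+\ell\le q-B\qquad\text{and}\qquad\ell\sum_{k<i<k+\ell}h_i\le\tfrac12.$$
Then $D(k+1,k+\ell_k)\le1/2$, and Lemma 1(ii) gives
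$$W_{k+\ell_k,k}\ge h_k\ell_k/4. \tag{4.11}$$

If $\ell_k=\ell$, then $2\ell$ violates one of the two conditions. The first can fail only if $2\ell>B$, and then for at most $2\ell$ indices $k$. Otherwise $4\ell\sum_{k<i<k+2\ell}h_i>1$, and summing over $k$ shows that this happens for at most $8\ell^2M^+$ indices. Summing over $\ell$, we obtain
$$\sum_{k\in I}\ell_k^{-2}\lesssim(M+\epsilon)\log n. \tag{4.12}$$

Next let $\delta_k=\det\operatorname{Cov}(y_k,y_{k+1})\le1$. The recursion gives $\delta_k=\rho_k^2\delta_{k-1}+h_k^2X_k$. For $k<j\le n+1$, the variable $y_j$ equals $\phi y_{k+1}+\phi'y_k$ plus independent noise, with deterministic $\phi,\phi'$ and $W_{jk}=h_k\phi$. Thus $X_jX_k\ge\phi^2\delta_k$. Whenever $\rho_k^2\delta_{k-1}>0$, it follows that
$$W_{jk}^2\le\epsilon\,\frac{h_k^2X_k}{\delta_k}\le\epsilon\log\frac{\delta_k}{\rho_k^2\delta_{k-1}}. \tag{4.13}$$

Let $k'<k''$ be the first two indices in $I$ with $h_k\ge n^{-3}$. By (4.11), the indices up to $k''$ contribute at most $33\epsilon$ to $\sum_Ih_k^2\ell_k^2$. The same bound covers all of $I$ if $k''$ does not exist.

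If $k''$ exists, then $D(k'+1,k'')\le1/n$, so Lemma 1(ii) gives $X_{k''}\ge h_{k'}^2/4$. Hence $\delta_{k''}\ge n^{-12}/4$. Telescoping (4.13) over $k>k''$ in $I$, and using (4.11) and $\pi(p,q)\ge1/2$, gives
$$\sum_{k\in I}h_k^2\ell_k^2\lesssim\epsilon\log n.$$
Cauchy–Schwarz and (4.12) now yield $M^2\lesssim\epsilon(M+\epsilon)\log^2n$. This proves (4.10).

*Step 2: old gradients.* Fix $j\le n$, and consider the terms of $w_j$ with $k\le j-B$. Those with $\pi(k,j)\le n^{-2}$ contribute at most $1/n\le\epsilon$. The others lie in $O(\log n)$ intervals
$$[p,q]=\{k\le j:\ 2^{-m-1}<\pi(k,j)\le2^{-m}\},\qquad m\ge0,$$
each of which satisfies $\pi(p,q)\ge1/2$. In the $m$th interval, the indices $k\le q-2B$ contribute $\lesssim2^{-m}\epsilon\log^2n$, by (4.10). The remaining indices with $k\le j-B$ contribute at most $1/(8B)$, by (4.9). The total is $\lesssim\epsilon\log^2n$.

*Step 3: recent gradients.* Sum the terms of $w_j$ with $k>j-B$ over a block $j_0\le j\le j_1$ of at most $B$ indices. The result is at most $D(\max\{1,j_0-B+1\},j_1+1)\le1/8$. Together with Step 2, this proves both bounds. ∎

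**Theorem 3.** If a classical method satisfies $\mathbb Ex_t^2=O(t^{-b})$ on the test problem for some $b\in(0,1)$, then
$$e_{\rm cvx}(t)=\Omega\big(t^{-(1-b)}/\log^4t\big).$$

*Proof.* Fix a large $T$, and run the test problem with the noise switched off before time $T$. Then $x_j=y_j=0$ for $j\le T$. By the identity in (3.2), $\mathbb Ex_j^2\le\epsilon:=CT^{-b}$ for all $j$, where $C\ge1$ does not depend on $T$.

By (3.1), $y_j$ is a convex combination of $x_j$ and $y_{j-1}$. Hence $\mathbb Ey_j^2\le\epsilon$, and so $h_j^2\le\epsilon\le1$ for $j\ge T$. Substituting $x_j$ into (3.1) shows that $y_j$ follows the heavy-ball recursion with factors $\tilde\rho_j=\rho_j(1-\lambda_jh_j)\in[0,1]$.

Starting from $w_{T-1}=\tilde w_{T-1}=0$, define $w_j=\rho_jw_{j-1}+h_j$ and $\tilde w_j=\tilde\rho_j\tilde w_{j-1}+h_j$. Apply Lemma 4, shifted in time, with $n=T$. For large $T$ it gives $\tilde w_j\le1/2$ for $T\le j<2T$, and $\sum_{j=T}^{2T-1}\tilde w_j=O(T^{1-b}\log^2T)$.

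In this range $w_j\le2\tilde w_j$. Indeed, by induction,
$$2\tilde w_j\ge2\rho_j\tilde w_{j-1}+2h_j(1-\tilde w_{j-1})\ge\rho_jw_{j-1}+h_j .$$

The coefficients $H_{jk}$ of (3.1) are nonnegative. Feeding in a unit gradient from time $T$ onward shows that
$$D(T,j)\le2\sum_{i=T}^{j-1}w_i=O(T^{1-b}\log^2T),\qquad j\le2T.$$
The finitely many small $T$ only affect the constant. Lemma 2(ii) completes the proof. ∎

## 5 Lower Bounds for Nonconvex Problems

In Theorem 1(ii), convexity is used only to keep the sum of past gradients small. We now show that it cannot be dropped. On a nonconvex PL function, noise can raise the objective in one set of coordinates, and the objective can then decrease through motion along the set of minimizers. Repeating this produces a gradient of constant sign, which momentum accumulates. The mechanism resembles the transport by state-dependent noise studied by Büttiker (1987).

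**Theorem 4.** If a regular linear method satisfies $e^{1/8}_{\rm pl}(t)=O(t^{-b})$ for some $b\in(0,1)$, then
$$e_{\rm cvx}(t)=\Omega\big(t^{-(1-b)}/\log^2t\big).$$
For any fixed $\delta\in(0,1/16]$, it suffices to assume the PL bound for those objectives for which $f+4\delta\|\cdot\|^2$ is convex.

*Proof.* Fix $T\ge1$, and let $\epsilon=CT^{-b}$ bound the PL error at all times $j\ge T$. Define
$$K(i)=\min_{T\le k\le3T}H_{k+i,k},\qquad\Sigma(n)=\sum_{i=1}^nK(i).$$
Regularity gives $K(j-k)\le H_{jk}\le C_0K(j-k)$ for $T\le k<j\le3T$. In particular, $D(T,j)\le C_0\Sigma(T)$ for $j\le2T$. By Lemma 2(ii), it suffices to prove $\Sigma(T)=O(1+\epsilon T)$.

We may assume $\Sigma(T)>1/(2C_0)$. Let $n\le T$ be the least integer with $\Sigma(n)>1/(2C_0)$. Then
$$D(k+1,j)\le\tfrac12\qquad\text{for }T\le k<j\le\min\{k+n,3T\}. \tag{5.1}$$
Set $r=1/(8C_0\sqrt n)$ and $\ell=\max\{r,4\sqrt\epsilon\}$.

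*Step 1: the objectives.* Let $\chi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Let $\phi(s)=1-\chi((s+1)/2)$, so that $\phi'(s)=-\frac34(1-s^2)_+$.

Write $x=(z,y)$, where $z\in\mathbb R$ and $y=(y^0,\dots,y^{2T})$. Each block $y^i$ has one coordinate for each time $k\in[T,3T)$, with unit vector $\mathbf e_{i,k}$. For $w\in[0,\infty]$, define
$$f_w(x)=\tfrac14\|y\|^2+\tfrac14(z-w)_+^2+\delta r^2\sum_{i=0}^{2T}\chi\big(\|y^i\|/r\big)\,\phi(z/\ell-i).$$
The minimum is $0$, and it is attained at $x_1=0$.

The last term is $C^{1,1}$. At most two of its summands have nonzero derivatives in $z$ at a given point. Since $r\le\ell$, the $yy$, $zz$ and $yz$ blocks of its Hessian have norms at most $6\delta$, $3\delta$ and $2\delta$ almost everywhere. Its gradient is therefore $8\delta$-Lipschitz. Hence $f_w$ is $1$-smooth and $f_w+4\delta\|\cdot\|^2$ is convex.

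Differentiation gives
$$\nabla_{y^i}f_w=\nu^i(x)\,y^i,\qquad\partial_zf_w=\tfrac12(z-w)_+-P(x),$$
where $\nu^i(x)\in[\frac12,\frac12+6\delta]\subset[\frac12,1]$ and
$$P(x)=\frac{\delta r^2}{\ell}\sum_i\chi\big(\|y^i\|/r\big)\,|\phi'(z/\ell-i)|.$$
From $\chi(s)\le\min\{1,3s/2\}$ we get $0\le P\le\min\{\ell/10,\ 3\delta\|y\|\}$. Put $U=\|y\|^2+(z-w)_+^2$. Since $\chi(s)\le3s^2$, we have $f_w\le U/2$, while
$$\|\nabla f_w\|^2\ge\tfrac14\|y\|^2+\tfrac18(z-w)_+^2-P^2\ge U/8.$$
Thus $f_w$ is $\frac18$-PL.

*Step 2: the noise.* For $T\le k<3T$, let
$$g_k=\nabla f_w(x_k)+\frac{\xi_k}2\sum_{i:\ |i-z_k/\ell|\le3/2}\mathbf e_{i,k},$$
with independent uniform signs $\xi_k$. At all other times, use exact gradients. The sum has at most four terms, so Assumption 1 holds with $\sigma=1$.

By induction, coordinate $(i,k)$ of every iterate is a deterministic multiple of $\xi_k$. Consequently $z_j$, $\|y_j^i\|$ and $f_w(x_j)$ are deterministic, and $f_w(x_j)\le\epsilon$ for $j\ge T$.

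From now on, $x_j$ denotes the run with $w=\infty$. For this run, $z_j=\sum_{k<j}H_{jk}P(x_k)$ is nondecreasing by monotonicity, and $z_T=0$.

*Step 3: an upper bound on the speed.* We claim that
$$z_j-z_k\le\ell\qquad\text{for }T\le k<j\le\min\{k+n,3T\}. \tag{5.2}$$
Let $x'_l$ be the run with $w=z_k$ and the same signs. The two runs have the same iterates and gradients through time $k$. Hence
$$z_j=z_j'+\sum_{k<l<j}H_{jl}\Big(P(x_l)-P(x'_l)+\tfrac12(z'_l-w)_+\Big).$$
The bound $f_w(x'_l)\le\epsilon$ gives $(z'_l-w)_+\le2\sqrt\epsilon$. By (5.1),
$$z_j-z_k\le2\sqrt\epsilon+\tfrac12\big(\ell/10+\sqrt\epsilon\big)\le\ell .$$
This proves (5.2). It follows that $z_{3T}\le\ell\lceil2T/n\rceil$, which is at most both $2T\ell$ and $3T\ell/n$.

*Step 4: a lower bound on the gradient.* Let $T+n\le j\le3T$, and let $i\in[0,2T]$ be an integer nearest to $z_j/\ell$. By (5.2), block $i$ received noise at every time $k\in[j-n,j)$.

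For such $k$, coordinate $(i,k)$ of $x_j$ equals $-\xi_ku_j/2$, where $u$ is the sequence of Lemma 1(ii) with $\nu_l=\nu^i(x_l)$. By (5.1), its absolute value is at least $K(j-k)/4$. Therefore
$$\|y_j^i\|^2\ge\frac1{16}\sum_{s=1}^nK(s)^2\ge\frac{\Sigma(n)^2}{16n}\ge r^2.$$

This has two consequences. First, $r^2/4\le f_\infty(x_j)\le\epsilon$, so $\ell=4\sqrt\epsilon$. Second, $\chi(\|y_j^i\|/r)=1$ and $|\phi'(z_j/\ell-i)|\ge1/2$, so $P(x_j)\ge\delta r^2/(2\ell)$. Combining this with Step 3, we obtain
$$\frac{\delta r^2}{2\ell}\,\Sigma(T)\le\sum_{j=T+n}^{3T-1}H_{3T,j}P(x_j)\le z_{3T}\le\frac{3T\ell}n.$$
Since $nr^2=1/(64C_0^2)$ and $\ell^2=16\epsilon$, this gives $\Sigma(T)\lesssim C_0^2\epsilon T/\delta$, as required. ∎

It remains to consider stationarity. We use the chain function of Carmon et al. (2020), with the constants of Arjevani et al. (2023, Lemma 2). For every $d$ there is a $152$-smooth function $\Psi:\mathbb R^d\to\mathbb R$ with the following properties.

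- $\Psi(0)-\inf\Psi\le12d$ and $\|\nabla\Psi\|_\infty\le23$.
- If $|x^l|\le1/2$ for all $l\ge i$, then $\nabla\Psi(x)$ is supported on the first $i$ coordinates.
- If $|x^d|\le1$, then $\|\nabla\Psi(x)\|\ge1$.

**Proposition 1.** Under the hypothesis of Theorem 2, $e_{\rm nc}(t)=\Omega(t^{-(1-b)})$.

*Proof.* Take the times $k_i$ and the number $N=O(t^{1-b})$ from the proof of Theorem 2. Run the method from $0$ on $\Psi/152$, with $d=N+1$ and exact gradients.

By induction, $g_j$ is supported on the first $i$ coordinates when $k_i\le j<k_{i+1}$ and $j\le t$. Indeed, the earlier gradients and (4.8) give $|x_j^i|\le1/8$, and the later coordinates of $x_j$ vanish. Thus $x_j^d=0$ and $\|g_j\|\ge1/152$ for all $j\le t$.

Now take $f(x)=s^2\Psi(x/s)/152$ with $s^2=152/(12d)$, so that $\Delta_1\le1$. By linearity, the iterates and gradients are multiplied by $s$. Hence $\|\nabla_j\|^2\ge1/(1824d)$ for all $j\le t$. ∎

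We can now describe the attainable exponents.

**Corollary 1.** Let $a,b,c\in(0,1)$, and consider the conditions
$$a\le\tfrac12,\qquad c\le\tfrac12,\qquad b+c\le1. \tag{5.3}$$

(i) Some linear method has exponents $a,b,c$ for $e_{\rm cvx},e_{\rm cpl},e_{\rm nc}$ if and only if (5.3) holds and $2a+3b\le3$. In that case a regular schedule for (G-SGDM) has these exponents.

(ii) Some classical method has exponents $a,b,c$ for $e_{\rm cvx},e_{\rm cpl},e_{\rm nc}$ if and only if (5.3) holds and $a+b\le1$.

(iii) Some regular method has exponents $a,b,c$ for $e_{\rm cvx},e_{\rm pl},e_{\rm nc}$ if and only if (5.3) holds and $a+b\le1$.

*Proof.* Every first-order method has worst-case error $\Omega(t^{-1/2})$ on noisy smooth convex problems (Nemirovski and Yudin, 1983). It also has worst-case squared gradient norm $\Omega(t^{-1/2})$ on noisy smooth nonconvex problems (Arjevani et al., 2023). Hence $a,c\le1/2$. The other necessary conditions follow from Theorems 2–4 and Proposition 1, applied with every exponent smaller than $b$.

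For sufficiency, let $b'=\max\{b,1/2\}$, so that $c\le1-b'$. In (i), take $a'=\min\{1/2,\ 3(1-b')/2\}\ge a$. The pair $(a',b')$ satisfies (4.1), so Theorem 1 and Lemma 3 apply. In (ii) and (iii), use SGD with step sizes $k^{-b'}/2$, as in Remark 1. ∎

## 6 Conclusion

For deterministic horizon-free schedules that keep the optimal convex exponent, generalized momentum raises the last-iterate exponent on convex PL problems from $1/2$ to $2/3$. The classical methods (3.1) cannot obtain any part of this gain, and additional memory cannot enlarge it. For regular methods, the gain disappears as soon as the PL objective may be nonconvex.

Theorem 4 uses regularity to keep the noise active throughout a long time window. Whether an irregular linear method can exceed the exponent $1/2$ on nonconvex PL problems remains open; Theorem 2 limits it to $2/3$. We have not optimized the logarithmic factors or the dependence on $\mu$.

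## References

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS*, 2011.

M. Büttiker. Transport as a consequence of state-dependent diffusion. *Zeitschrift für Physik B*, 1987.

Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 1954.

A. Defazio, X. Yang, H. Mehta, K. Mishchenko, A. Khaled and A. Cutkosky. The road less scheduled. *NeurIPS*, 2024.

D. Ferbach, K. Everett, G. Gidel, E. Paquette and C. Paquette. Dimension-adapted momentum outscales SGD. *NeurIPS*, 2025.

R. Ge, S. Kakade, R. Kidambi and P. Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*, 2019.

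S. Ghadimi and G. Lan. Accelerated gradient methods for nonconvex nonlinear and stochastic programming. *Mathematical Programming*, 2016.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

R. Kidambi, P. Netrapalli, P. Jain and S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. *ICLR*, 2018.

G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.

X. Li, Z. Zhuang and F. Orabona. A second look at exponential and cosine step sizes: Simplicity, adaptivity, and performance. *ICML*, 2021.

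Y. Liu, Y. Gao and W. Yin. An improved analysis of stochastic gradient descent with momentum. *NeurIPS*, 2020.

Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*, 2024.

H. Mohammadi, M. Razaviyayn and M. Jovanović. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920, 2022.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Peng, Z. Tang and W. Jia. The cost of an unknown horizon for the last iterate of clipped SGD under heavy-tailed noise. arXiv:2610.33381, 2026.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

J.-N. Wang, Z. Huang, K. Li, Z. Wang and L. Wu. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728, 2026.

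Z. Wang and A. Yurtsever. Generalized stochastic gradient descent with momentum methods for smooth optimization. arXiv:2602.23444, 2026.

P. Yue, C. Fang and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.
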